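\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{{\vec p}}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\vspace{3mm}\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf MIXED LEBESGUE SPACES WITH BOUNDED EXPONENTS}

\vspace{3mm}
{\bf ARE NOT UNIVERSAL: AN OBSTRUCTION}

\vspace{3mm}
{\bf FROM THE CENTRAL LIMIT THEOREM}

\vspace{6mm}
{\sc Abstract.}
\end{center}

We prove a rate of convergence in the Central Limit Theorem (CLT) for the norm of a mixed Lebesgue space, under pointwise moment conditions and for Lipschitz test functions. The constant depends on the largest exponent, but not on the number of indices.

The same argument separates these spaces from general Banach lattices. For $1\le p<q\le\infty$ there are $d$-dimensional $p$-convex and $q$-concave lattices at distance $d^{(1/p-1/q)/2-o(1)}$ from all subspaces of mixed Lebesgue spaces with exponents below a fixed large bound, whatever the number of indices. The power is sharp. The same holds for quotients of subspaces if the exponents also stay away from 1. Finally, we construct an operator on $\ell_2$ which has a bounded vector-valued extension for every mixed Lebesgue space with exponents in $(1,\infty)$, but not for a certain UMD lattice.

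\section{Notation. Statement of the problem.}

\step{1.} Let $(X_k,\mu_k)$, $k=1,\dots,l$, be spaces with separable $\sigma$-finite measures, let $X$ be their product, and let $\vp=(p_1,\dots,p_l)$, $1\le p_k<\infty$. The mixed Lebesgue--Riesz space $L_\vp$ of Benedek and Panzone \cite{BP} has the norm
$$
|f|_\vp=\Big(\int_{X_l}\cdots\Big(\int_{X_2}\Big(\int_{X_1}|f|^{p_1}d\mu_1\Big)^{p_2/p_1}d\mu_2\Big)^{p_3/p_2}\cdots d\mu_l\Big)^{1/p_l}.
$$
We write $\overline p=\max p_k$ and $\underline p=\min p_k$. Throughout, $2\le Q<\infty$ and $Q'=Q/(Q-1)$. The letters $C,c$ denote positive {\it absolute} constants, which may change from line to line. Products and powers of vectors are taken coordinatewise, and $\one=(1,\dots,1)$.

\step{2.} Let $\xi(x)$, $x\in X$, be a centered, jointly measurable random field with independent copies $\xi_1,\xi_2,\dots$. Put $S_n=n^{-1/2}(\xi_1+\dots+\xi_n)$, and let $G$ be the centered Gaussian field with the covariance of $\xi$.

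Ostrovsky and Sirota \cite{OS} studied the CLT and the moments of $S_n$ in $L_\vp$, $\overline p\ge2$, under the pointwise conditions $(\E|\xi|^{m\overline p})^{1/(m\overline p)}\in L_\vp$, $m\ge1$. Their moment estimates do not depend on $l$. They rest on one property of the space, the permutation (Minkowski) inequality
\begin{equation}
\big(\E|\eta|_\vp^r\big)^{1/r}\le\big|(\E|\eta|^r)^{1/r}\big|_\vp,\qquad r\ge\overline p. \tag{1.1}
\end{equation}
For $r\le\underline p$ this inequality is reversed.

\step{3.} These two inequalities make sense in any Banach lattice. For $1\le p<q\le\infty$ let $\mathcal L(d;p,q)$ be the class of spaces $(\R^d,\|\cdot\|)$ whose norm is invariant under changes of signs and is $p$-convex and $q$-concave with constant one:
$$
\Big\|\Big(\sum_i|x_i|^p\Big)^{1/p}\Big\|\le\Big(\sum_i\|x_i\|^p\Big)^{1/p},\qquad
\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum_i|x_i|^q\Big)^{1/q}\Big\| .
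$$
We shall always write
$$
s=1/p-1/q,\qquad \theta=ps=1-p/q .
$$

\step{4.} Our problem is whether anything besides convexity and concavity remains true of $L_\vp$ when the number of indices is unrestricted. In geometric terms: does every $p$-convex, $q$-concave lattice occur inside the mixed spaces?

\step{Definition 1.1.} {\it Let $E$ be a finite-dimensional normed space. We denote by $D_Q(E)$ the infimum of the Banach--Mazur distances from $E$ to subspaces of spaces $L_\vp$ with $\overline p\le Q$. We denote by $D_Q^*(E)$ the infimum of the distances from $E$ to quotients of subspaces of spaces $L_\vp$ with $Q'\le\underline p\le\overline p\le Q$. In both cases $l$ and the measures are arbitrary.}

\vspace{3mm}
The restrictions on the exponents are needed, since $E$ is a subspace of $\ell_\infty$ and a quotient of $\ell_1$.

The answer is negative. In the worst case, and for fixed $Q$, all mixed spaces together improve on a single space $\ell_r^d$ by at most a power of $\log d$ (Theorem 3.1). The obstruction is probabilistic. Mixed norms with bounded exponents obey the CLT at a uniform rate (Theorem 2.1), and general lattice norms do not (Theorem 2.2).

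\step{5.} We have not found this problem in print, but several results surround it. If the outer exponent may be infinite, two indices suffice: every separable lattice that is $p$-convex with constant one embeds in $C(\Delta;L_p)$, where $\Delta$ is the Cantor set; see \cite[Theorems 5.15, 5.16]{GS}. For one or two indices, obstructions to embeddings are known; see \cite{KS,AB}. Qiu \cite{Qiu} showed that the UMD constants of iterated $L_p(L_q)$ spaces, $p\ne q$, grow exponentially with the number of indices. So iteration does create new spaces, and estimates proved index by index need not survive it. Kesselheim, Molinaro and Singla \cite[Lemma 1.11]{KMS} have a lower bound of order $\sqrt d$ for approximating lattice norms by a different class, the norms with a supermodular power of fixed order.

The rate $n^{-1/6}$ in the CLT is familiar for Banach spaces with smooth norms \cite{PR}. In the uniform distance between distribution functions, the rate can be arbitrarily slow even for a smooth renorming of Hilbert space \cite{RT}.

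We borrow several ideas. Lindeberg's method with a smoothed norm is used as in \cite{PR}; see also \cite{CCK}. The recursion in Lemma 2.1 is the one known from spin glasses \cite{Pan}. Sums of independent vectors with limited independence are pseudorandom generators in \cite{Kane,CHHL}. Hidden sets of about $\sqrt d$ points are played against John's theorem in \cite{GHIM}. That smoothness beyond the second order restricts approximation in high dimension goes back to \cite{NS}. The upper bound in Theorem 3.1 and Lemma 3.2 are essentially due to Pisier \cite{P79,P82}; we include their short proofs.

\step{6.} We use the inequalities of Khintchine and Hoeffding, John's theorem, and the following two facts. Rosenthal's inequality \cite{Ros,LT} states that for real centered i.i.d.\ variables $\zeta_i$,
\begin{equation}
\Big|n^{-1/2}\sum_{i\le n}\zeta_i\Big|_Q\le CQ\big(|\zeta_1|_2+n^{1/Q-1/2}|\zeta_1|_Q\big). \tag{1.2}
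\end{equation}
Burkholder's inequality \cite{Bur} states that for real martingale differences $\delta_k$,
\begin{equation}
c\,\Big|\Big(\sum\delta_k^2\Big)^{1/2}\Big|_3\le\Big|\sum\delta_k\Big|_3\le C\,\Big|\Big(\sum\delta_k^2\Big)^{1/2}\Big|_3 . \tag{1.3}
\end{equation}

\step{7. Reduction to finite sets.} In each $X_k$ choose finitely many disjoint sets of finite positive measure. Averaging over their products, and putting zero elsewhere, is a positive contraction of $L_\vp$. Its range is a mixed space with the same exponents over a finite set. Products of indicators span a dense subspace of $L_\vp$, so a suitable sequence $P_i$ of such contractions converges strongly to the identity.

\section{Rate of convergence in the CLT.}

\step{Theorem 2.1.} {\it Let $Q\ge\max(\overline p,2)$, $1\le m\le3$ and $r=mQ>2$. Suppose that
$$
w=(\E|\xi|^r)^{1/r}\in L_\vp .
$$
Then $G$ is a random element of $L_\vp$, and for all $n\ge1$, all $a\in L_\vp$ and all 1-Lipschitz $\varphi:\R\to\R$,
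\begin{equation}
\big|\E\varphi(|S_n+a|_\vp)-\E\varphi(|G+a|_\vp)\big|\le C\,Q^{7/6}\,|w|_\vp\,n^{-\kappa},\qquad \kappa=\frac{r-2}{6r-4m}. \tag{2.1}
\end{equation}
In particular $\kappa=1/6$ for $m=3$.}

\vspace{3mm}
Some exponents may equal 1, and the covariance may be degenerate. For $\overline p>2$, the case $m=1$ gives a power rate under exactly the hypothesis of the CLT in \cite[Theorem 3.1]{OS}.

Let $\gamma_r$ denote the $L_r$-norm of a standard normal variable.

\step{Theorem 2.2.} {\it Let $1\le p<q<\infty$. For every sufficiently large $n$ there are a dimension $d$, a lattice in $\mathcal L(d;p,q)$ with $\|\one\|=1$, and a centered random vector $\xi\in\{-1,1\}^d$ such that}
$$
\E\|S_n\|-\E\|G\|\ge(\gamma_q-\gamma_p)/2 .
$$

\step{Proofs.}

\step{1. Auxiliary fact: three derivatives of a mixed norm.}

\step{Lemma 2.1.} {\it Let $X$ be finite, with all points of positive measure, and let $\overline p\le Q$. Put $\psi(u)=\log|e^u|_\vp$ for $u\in\R^X$. Then $\nabla\psi(u)$ is a probability measure on $X$.

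Let $u(t)$ be a $C^3$ curve in $\R^X$. Suppose that at some $t$ we have $|u^{(i)}(t)|\le v^i$ on $X$ for $i=1,2,3$, where $v\ge0$ is a function on $X$. Then at this $t$, with $\pi=\nabla\psi(u(t))$,}
\begin{equation}
|(\psi\circ u)^{(i)}|\le CQ^{i-1}\,\E_\pi v^i,\qquad i=1,2,3. \tag{2.2}
\end{equation}

\step{Proof of Lemma 2.1.} Put $\psi_0=u$ and
$$
\psi_k(x_{k+1},\dots,x_l)=\frac1{p_k}\log\sum_{x_k}\mu_k(x_k)\,e^{p_k\psi_{k-1}(x_k,\dots,x_l)} ,
$$
so that $\psi_l=\psi(u)$. For fixed $x_{k+1},\dots,x_l$, the function $\pi_k=\mu_k(x_k)e^{p_k(\psi_{k-1}-\psi_k)}$ is a probability in $x_k$. Hence $\pi=\prod_k\pi_k$ is a probability on $X$. Let $\E_k$ be the conditional expectation under $\pi$ given $x_{k+1},\dots,x_l$.

Differentiate first along a line $u+th$. We have $\psi_k'=\E_k\psi_{k-1}'$, so $\psi_k'=\E_kh$ and $\nabla\psi=\pi$. The functions $\delta_k=\psi'_{k-1}-\psi'_k$, taken in the order $k=l,\dots,1$, are the martingale differences of $h$ under $\pi$. Also $\pi_k'=p_k\delta_k\pi_k$. Differentiating twice more and using $\E_k\delta_k=0$, we get
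$$
\psi_k''=\E_k\big(\psi_{k-1}''+p_k\delta_k^2\big),\qquad
\psi_k'''=\E_k\big(\psi_{k-1}'''+3p_k\delta_k\psi_{k-1}''+p_k^2\delta_k^3\big).
$$
Thus $\psi_k''=\E_k\sum_{j\le k}p_j\delta_j^2$, and
$$
D^3\psi[h,h,h]=3\sum_{j<k}p_jp_k\,\E_\pi\delta_k\delta_j^2+\sum_kp_k^2\,\E_\pi\delta_k^3 .
$$
Put $W=\sum p_k\delta_k$ and $V=\sum p_k\delta_k^2$. Since $\E_\pi\delta_k\delta_j^2=0$ for $j>k$, we obtain
$$
D^3\psi[h,h,h]=3\,\E_\pi(WV)-2\sum_kp_k^2\,\E_\pi\delta_k^3 .
$$
Moreover $D^2\psi[h,h]=\E_\pi V\le Q\,\E_\pi h^2$, and $D^2\psi[h,g]=\E_\pi(Wg)$ by polarization.

By (1.3), with all norms taken under $\pi$,
$$
|W|_3\le CQ|h|_3,\qquad |V|_{3/2}\le CQ|h|_3^2,\qquad \sum_k\E_\pi|\delta_k|^3\le C|h|_3^3 .
$$
Therefore $|D^3\psi[h,h,h]|\le CQ^2|h|_3^3$ and $|D^2\psi[h,g]|\le CQ|h|_3|g|_{3/2}$. Now (2.2) follows from the chain rule:
\begin{align*}
(\psi\circ u)'&=\E_\pi u',\qquad (\psi\circ u)''=D^2\psi[u',u']+\E_\pi u'',\\
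(\psi\circ u)'''&=D^3\psi[u',u',u']+3D^2\psi[u',u'']+\E_\pi u'''. \qquad\Box
\end{align*}

\step{2. Proof of Theorem 2.1 for $m=3$.} We begin with two observations valid for every $m$. By (1.1), $\E|\xi|_\vp^2<\infty$. Let $(\zeta_i)$ be an orthonormal basis of the square integrable functions of $\xi$, and let $f_i=\E(\zeta_i\xi)$. Bessel's inequality gives $\sum f_i^2\le w^2$. If $g_i$ are independent standard normal variables, then $\sum g_if_i$ converges in $L_Q(\Omega;L_\vp)$ by (1.1) and dominated convergence. Its sum is $G$.

Next, $(\E|P_i\xi|^r)^{1/r}\le P_iw$ by Minkowski's inequality, and the norms of $P_i(S_n+a)$ and $P_i(G+a)$ converge in $L_1(\Omega)$. So we may assume that $X$ is finite. We shall use $w$ only as a majorant of $(\E|\xi|^r)^{1/r}$, so we may also assume that $w>0$ and $|w|_\vp=1$.

Let $\varepsilon>0$ and $f,h\in\R^X$. Put
$$
\rho(t)=\big((f+th)^2+\varepsilon^2w^2\big)^{1/2},\qquad N(t)=|\rho(t)|_\vp .
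$$
The function $u=\log\rho$ is the real part of $\log(f+th+\sqrt{-1}\,\varepsilon w)$. So Lemma 2.1 applies with $v=2|h|/\rho$. Since $N=e^{\psi(u)}$, (2.2) and H\"older's inequality give
$$
|N^{(i)}|\le CQ^{i-1}N\,\E_\pi(|h|/\rho)^i=CQ^{i-1}\Lambda\big(|h|^i\rho^{1-i}\big),\qquad i=1,2,3,
$$
where $\Lambda(g)=N\,\E_\pi(g/\rho)$. The functional $\Lambda$ is the derivative of the norm at $\rho$. It is therefore positive and of norm one, and $\Lambda(w)\le1$. Using $\rho\ge\varepsilon w$ and H\"older's inequality for $\Lambda$, we get
\begin{equation}
|N^{(i)}|\le CQ^{i-1}\varepsilon^{1-i}\,\big|h^3/w^2\big|_\vp^{\,i/3}. \tag{2.3}
\end{equation}

Mollify $\varphi$ to obtain $\varphi_\varepsilon$ with $|\varphi_\varepsilon-\varphi|\le\varepsilon$ and $|\varphi_\varepsilon^{(i)}|\le C\varepsilon^{1-i}$ for $i=1,2,3$. The function
$F(f)=\varphi_\varepsilon\big(|(f^2+\varepsilon^2w^2)^{1/2}|_\vp\big)$
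differs from $\varphi(|f|_\vp)$ by at most $2\varepsilon$. By (2.3),
$$
|D^3F(f)[h,h,h]|\le CQ^2\varepsilon^{-2}\,|h^3/w^2|_\vp\qquad\mbox{for all } f,h .
$$
For $m=3$, inequality (1.1) with exponent $Q$ gives
$$
\E|\xi^3/w^2|_\vp\le1,\qquad \E|G^3/w^2|_\vp\le\gamma_{3Q}^3\le CQ^{3/2}.
$$

Replace the summands of $S_n$ by independent copies of $G$, one at a time. At each step the Taylor terms of $F$ of order at most two have equal expectations. So the left side of (2.1) is at most
$$
4\varepsilon+CQ^{7/2}\varepsilon^{-2}n^{-1/2}.
$$
It remains to take $\varepsilon=Q^{7/6}n^{-1/6}$.

\step{3. Proof of Theorem 2.1 for $m<3$.} Let $T=n^{1/(3r-2m)}$. Then $T^r\le n$ and
$$
T^{1-r/2}=T^{1-m/3}n^{-1/6}=n^{-\kappa}.
$$
Write $\xi=\xi'+\xi''$, where $\xi'$ is $\xi1_{\{|\xi|\le Tw\}}$ minus its mean. At every point of $X$,
$$
|\xi'|_{3Q}\le2T^{1-m/3}w,\qquad |\xi''|_2\le T^{1-r/2}w,\qquad |\xi''|_Q\le2T^{1-m}w .
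$$
Split $S_n=S_n'+S_n''$ and $G=G'+G''$ accordingly, where $(G',G'')$ is Gaussian with the covariance of $(\xi',\xi'')$. The case $m=3$ compares $S_n'$ with $G'$ with error $CQ^{7/6}n^{-\kappa}$.

Since $T^r\le n$, we have $n^{1/Q-1/2}T^{1-m}\le T^{1-r/2}$. Hence (1.1) and (1.2) give
$\E|S_n''|_\vp+\E|G''|_\vp\le CQn^{-\kappa}$. This proves (2.1). $\Box$

\step{4. Auxiliary fact: a supply of lattices.}

\step{Lemma 2.2.} {\it Let $\mathcal K\subset[0,\infty)^d$ be a compact convex set containing a vector with positive coordinates. Then the norm
\begin{equation}
\|x\|_{\mathcal K}=\max_{b\in\mathcal K}\Big(\sum_j|x_j|^pb_j^{\theta}\Big)^{1/p} \tag{2.4}
\end{equation}
defines a lattice in $\mathcal L(d;p,q)$.}

\step{Proof of Lemma 2.2.} A maximum of weighted $\ell_p$-seminorms is $p$-convex. For $q=\infty$ there is nothing more to prove. For $q<\infty$ the function
$$
z\mapsto\|z^{1/q}\|_{\mathcal K}^p=\max_{b\in\mathcal K}\sum_jz_j^{1-\theta}b_j^\theta,\qquad z\ge0,
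$$
is concave, because the sum is jointly concave in $(z,b)$. So the set $\{z\ge0:\|z^{1/q}\|_{\mathcal K}\ge1\}$ is convex. Therefore the 1-homogeneous function $\|z^{1/q}\|_{\mathcal K}^q$ is superadditive, which is $q$-concavity. $\Box$

\step{5. Proof of Theorem 2.2.} Let $a_n$ be the $L_q$-norm of the normed sum of $n$ independent signs. Then $a_n\to\gamma_q$. Fix any $n$ with $a_n>(\gamma_p+\gamma_q)/2$. We shall let $d=2^\nu$ tend to infinity.

Label the coordinates by $j\in\mathbb F_2^\nu$. Take $(\omega_0,\omega)$ uniform on $\mathbb F_2\times\mathbb F_2^\nu$ and put
\begin{equation}
\beta_j=\omega_0+\langle\omega,j\rangle\pmod 2 . \tag{2.5}
\end{equation}
These are pairwise independent fair bits. Let $\xi(j)=(-1)^{\beta_j}$, so that $G$ is standard Gaussian in $\R^d$.

With probability tending to one, the $n$ copies of $\omega$ used in $S_n$ are linearly independent. For these outcomes $d^{-1}\sum_j|S_n(j)|^q=a_n^q$. Let $\mathcal K$ be the convex hull of $\one$ and of the vectors $|S_n|^q/a_n^q$ given by these outcomes. Put $\|x\|=d^{-1/p}\|x\|_{\mathcal K}$. For the same outcomes $\|S_n\|\ge a_n$, so $\liminf_d\E\|S_n\|\ge a_n$.

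Every $b\in\mathcal K$ has mean one, so $d^{-1}\sum b_j^\theta\le1$. Hence $\|\one\|=1$ and
$$
\|G\|^p\le\gamma_p^p+\max_{b\in\mathcal K}\frac1d\sum_j\zeta_jb_j^\theta,\qquad \zeta_j=|G(j)|^p-\gamma_p^p .
$$
For $\varepsilon>0$ replace $b_j^\theta$ by $(b_j+\varepsilon)^\theta-\varepsilon^\theta$. This changes the expected maximum by at most $\varepsilon^\theta\E|\zeta_1|$. The new function of $b_j$ is Lipschitz and vanishes at zero. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the new expected maximum is at most
$$
C\varepsilon^{\theta-1}d^{-1}\,\E\max_{b\in\mathcal K}\Big|\sum_j\epsilon_j\zeta_jb_j\Big| ,
$$
where $\epsilon_j$ are independent signs. The set $\mathcal K$ has at most $(2d)^n+1$ extreme points, whose coordinates are bounded independently of $d$. So this bound is $O(\sqrt{(\log d)/d})$ for fixed $n$ and $\varepsilon$. Letting $d\to\infty$ and then $\varepsilon\to0$ gives $\limsup_d\E\|G\|\le\gamma_p$. $\Box$

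\section{Failure of universality. Main results.}

\step{Theorem 3.1.} {\it Let $1\le p<q\le\infty$, $s=1/p-1/q$ and $d\ge3$.

{\rm (a)} For every $Q\ge2$ there is $E\in\mathcal L(d;p,q)$ such that
\begin{equation}
D_Q(E)\ge\frac{c}{Q^{1/2}}\Big(\frac{\sqrt d}{Q^2\log^5d}\Big)^{s},\qquad
D_Q^*(E)\ge\frac{c}{Q^{5/2}}\Big(\frac{\sqrt d}{Q^2\log^5d}\Big)^{s}. \tag{3.1}
\end{equation}

{\rm (b)} Every $E\in\mathcal L(d;p,q)$ is within distance $d^{s/2}$ of $\ell_r^d$, where $1/r=(1/p+1/q)/2$.

Consequently, let $p,q$ be fixed, and let $Q\ge\max(r,r')$ be fixed or, more generally, satisfy $Q=d^{o(1)}$. Then the suprema of $D_Q$ and of $D_Q^*$ over $\mathcal L(d;p,q)$ are both equal to}
$$
d^{\frac12\left(\frac1p-\frac1q\right)-o(1)},\qquad d\to\infty .
$$

\step{Theorem 3.2.} {\it There are a Banach space $E$ with a 1-unconditional basis and a bounded operator $U$ on $\ell_2$ with the following properties.

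{\rm (a)} $E$ is a UMD space. It is 2-convex, and it is $q$-concave, with some constant, for every $q>2$.

{\rm (b)} For every $Q$, both $D_Q$ and $D_Q^*$ are unbounded on the finite-dimensional subspaces of $E$.

{\rm (c)} $U\otimes I$ is unbounded on $\ell_2(E)$. It is bounded on $\ell_2(L_\vp)$ whenever $\underline p>1$, with a bound depending only on $\underline p$ and $\overline p$.}

\step{Proofs.} We construct two random subsets $A$ and $J$ of $\{1,\dots,d\}$ of comparable size. The set $A$ takes few values, while $J$ contains each point independently. By Lindeberg's method, no mixed norm with $\overline p\le Q$ is much larger on $A$ than on $J$. A lattice built from the list of values of $A$ is much larger there.

\step{1. Two random sets.} Put
$$
L=\log d,\qquad M=Q^4L^{10},\qquad n=\lceil Q^4L^9\rceil,
$$
$$
K=\lceil\sqrt{dM}\,\rceil,\qquad \tau=\lfloor\sqrt{n/L}\rfloor .
$$
We may assume $d\ge100M$, since otherwise (3.1) is trivial for $c\le1/10$. Then $L\ge2$, $n\ge64L$ and $4\le K\le d/2$.

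Take $d$ of the bits (2.5), with $d\le2^\nu<2d$. This gives a vector $\beta\in\{0,1\}^d$ of pairwise independent fair bits which takes at most $4d$ values. Let $\beta'$ be uniform on $\{0,1\}^d$. The vectors $\beta$ and $\beta'$ have the same moments of orders one and two.

Let $B$ and $B'$ be the sums in $\R^d$ of $n$ independent copies of $\beta$ and of $\beta'$ respectively. All their coordinates are binomial $(n,1/2)$. Those of $B$ are pairwise independent, and those of $B'$ are independent. Let $k_0$ be the largest integer with $\Prob(B_1\ge k_0)\ge2K/d$, and put
$$
A=\{j:B_j\ge k_0\},\qquad J=\{j:B_j'>k_0-\tau\},\qquad \alpha=\Prob(1\in J).
$$
We claim that
\begin{equation}
2K/d\le\Prob(1\in A)\le\alpha\le CK/d . \tag{3.2}
\end{equation}
Only the last inequality needs proof. For integers $i\le n/2+2\sqrt{nL}$, the ratio of consecutive binomial coefficients gives
$$
\Prob(B_1=i-1)\le\big(1+16\sqrt{L/n}\big)\Prob(B_1=i).
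$$
For such $i$ it follows that $\Prob(B_1=i-\tau)\le e^{16}\Prob(B_1=i)$. Summing over $i>k_0$, and using Hoeffding's inequality for the remaining $i$, we get
$$
\alpha\le e^{16}\Prob(B_1>k_0)+\Prob\big(B_1>n/2+\sqrt{nL}\big)\le2e^{16}K/d+d^{-2}.
$$
This proves (3.2).

\step{2. Auxiliary inequality in mixed spaces.} Let $\epsilon_j$ be independent signs, independent of $A$ and $J$.

\step{Lemma 3.1.} {\it Let $2\le R\le Q$ and $\overline p\le R$. For all $v_1,\dots,v_d\in L_\vp$,}
\begin{equation}
\Big(\E\Big|\sum_{j\in A}\epsilon_jv_j\Big|_\vp^2\Big)^{1/2}\le C\sqrt R\,\Big(\E\Big|\sum_{j\in J}\epsilon_jv_j\Big|_\vp^2\Big)^{1/2}. \tag{3.3}
\end{equation}

\step{Proof of Lemma 3.1.} By approximation we may assume that $X$ is finite and that no $v_j$ vanishes at any point. Consider the lattice norm
$$
H(y)=\Big|\Big(\sum_jy_j^2v_j^2\Big)^{1/2}\Big|_\vp,\qquad y\in\R^d .
$$
Khintchine's inequality, Jensen's inequality and (1.1) give
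$$
cH(y)\le\Big(\E\Big|\sum_j\epsilon_jy_jv_j\Big|_\vp^2\Big)^{1/2}\le\sqrt R\,H(y).
$$
So it suffices to prove that $\E H(1_A)^2\le C\,\E H(1_J)^2$.

Fix a smooth $\chi:\R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put
$$
g(t)=-L\,\chi\Big(\frac{k_0-t}{\tau}\Big),\qquad F(z)=H\big(e^{g(z_1)},\dots,e^{g(z_d)}\big)^2 .
$$
Then $|g^{(i)}|\le\lambda^i$ for $i=1,2,3$, with $\lambda=CL/\tau$. By the choice of $n$,
$$
nQ^2\lambda^3\le CQ^2L^{9/2}n^{-1/2}\le C .
$$
In particular $\lambda\le C$.

Now $F(z)=e^{2\psi(u)}$, where $u(j,x)=g(z_j)+\log|v_j(x)|$ and $\psi$ belongs to the mixed space over $\{1,\dots,d\}\times X$ with exponents $(2,p_1,\dots,p_l)$. Apply Lemma 2.1 with $v=\lambda$. Along any line $z+th$ with $h\in\{0,1\}^d$ it gives
$$
|(\log F)'|\le C,\qquad |F'''|\le CQ^2\lambda^3F\le CF/n .
$$
By the first bound, $cF(z)\le F(z+th)\le CF(z)$ for $0\le t\le1$. Since the first two moments of $\beta$ and $\beta'$ agree, Taylor's formula gives, for every $z$,
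$$
\E F(z+\beta)\le\E F(z+\beta')+\frac CnF(z)\le\Big(1+\frac Cn\Big)\E F(z+\beta').
$$
Replacing the $n$ summands one at a time, we obtain $\E F(B)\le C\,\E F(B')$.

Finally, $e^g=1$ on $[k_0,\infty)$, $e^g=1/d$ on $(-\infty,k_0-\tau]$, and $e^g\le1$ everywhere. Hence
$$
H(1_A)\le F(B)^{1/2},\qquad F(B')^{1/2}\le H(1_J)+H(\one)/d .
$$
By (3.2) and Jensen's inequality, $H(\one)/d\le H(\alpha\one)\le\E H(1_J)$. The lemma follows. $\Box$

\step{3. A lattice which violates (3.3).} Let $\mathcal A$ be the following family of sets. It contains all singletons. For each value of $A$ with at least $K$ elements, it contains one $K$-element subset of that value. Then
$$
|\mathcal A|\le d+(4d)^n\le e^{CM}.
$$
Let $\mathcal K$ be the convex hull of the vectors $1_I$, $I\in\mathcal A$. Let $E$ be $\R^d$ with the norm (2.4). By Lemma 2.2, $E\in\mathcal L(d;p,q)$.

We have $\E|A|\ge2K$, and pairwise independence gives ${\rm Var}\,|A|\le\E|A|$. By Chebyshev's inequality, $\Prob(|A|<K)\le2/K\le1/2$. If $|A|\ge K$, then $\|1_A\|_E\ge K^{1/p}$. Thus
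\begin{equation}
\E\|1_A\|_E^2\ge K^{2/p}/2 . \tag{3.4}
\end{equation}

Let $N_J=\max_{I\in\mathcal A}|I\cap J|$. H\"older's inequality in (2.4) gives $\|1_J\|_E\le|J|^{1/q}N_J^{s}$. By (3.2), $\E|J|^2\le CK^2$ and
$$
\E e^{N_J}\le|\mathcal A|\,\big(1+(e-1)\alpha\big)^K\le e^{CM+CK^2/d}\le e^{CM}.
$$
So $\E N_J^2\le CM^2$. Since $1/q+s\le1$, H\"older's inequality yields
\begin{equation}
\E\|1_J\|_E^2\le CK^{2/q}M^{2s}. \tag{3.5}
\end{equation}

Combining (3.4) and (3.5),
\begin{equation}
\Gamma:=\Big(\frac{\E\|1_A\|_E^2}{\E\|1_J\|_E^2}\Big)^{1/2}\ge c\Big(\frac KM\Big)^s\ge c\Big(\frac{\sqrt d}{Q^2L^5}\Big)^s. \tag{3.6}
\end{equation}
Apply (3.3) to the images of the unit vectors of $E$ under an embedding. This gives
\begin{equation}
D_R(E)\ge c\,\Gamma R^{-1/2},\qquad 2\le R\le Q, \tag{3.7}
\end{equation}
and proves the first bound in (3.1).

\step{4. Auxiliary fact: a bounded projection.} To treat quotients we turn (3.3) into a bound for an operator. The variables $\eta_j=\epsilon_j1_J(j)$ are independent. Let $\Omega'$ be the finite probability space of the values of $\eta$, and let $\Omega$ be that of the values of $(A,\epsilon)$. For a function $f$ on $\Omega'$, scalar or vector-valued, put
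$$
\Pi f=\alpha^{-1}\sum_{j=1}^d\eta_j\,\E(\eta_jf),\qquad Uf=\alpha^{-1}\sum_{j\in A}\epsilon_j\,\E(\eta_jf).
$$
Thus $\Pi f$ is a function on $\Omega'$ and $Uf$ is a function on $\Omega$.

\step{Lemma 3.2.} {\it If $R\ge2$ and $R'\le\underline p\le\overline p\le R$, then $\Pi$ has norm at most $CR^2$ on $L_2(\Omega';L_\vp)$.}

\step{Proof of Lemma 3.2.} For $R=2$ the projection is orthogonal. Let $R>2$. We may assume that $X$ is finite and that the scalars are complex. Let $\E^{(j)}$ denote averaging in $\eta_j$, and write
$$
T_t=\prod_{j=1}^d\big(tI+(1-t)\E^{(j)}\big)=\sum_{i=0}^dt^i\Pi_i .
$$
The $\Pi_i$ are mutually orthogonal projections in $L_2(\Omega')$. For $0\le t\le1$, $T_t$ is a contraction on $L_2(\Omega';Y)$ for every Banach space $Y$. We have $\Pi_1f=\sum_j(\E(f\,|\,\eta_j)-\E f)$, and $\Pi f$ is the odd part of this function of $\eta$. So it suffices to bound $\Pi_1$.

By Markov's inequality, $|P'(0)|\le4k^2\max_{[0,1/2]}|P|$ for polynomials $P$ of degree at most $k$. By the Hahn--Banach theorem there is a signed measure $\nu_k$ on $[0,1/2]$, of total variation at most $4k^2$, with $\int P\,d\nu_k=P'(0)$ for these polynomials. Put $V_k=\int T_t\,d\nu_k(t)$. This operator has norm at most $4k^2$ on every $L_2(\Omega';Y)$. If $Y$ is a Hilbert space, then $\|V_k-\Pi_1\|\le4k^22^{-k}$. Also $V_k=\Pi_1$ for $k\ge d$.

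Define $r_i\in[1,\infty]$ by $1/p_i=(1-2/R)/r_i+1/R$. Apply the Riesz--Thorin theorem for mixed norms \cite{BP}, with parameter $2/R$, between $L_2(\Omega';L_{\vec r})$ and $L_2(\Omega';L_2)$. It gives
$$
\|V_{2k}-V_k\|_{L_2(\Omega';L_\vp)}\le20k^2\,2^{-2k/R}.
$$
Summing over $k=1,2,4,\dots$ and adding $\|V_1\|\le4$, we get $\|\Pi_1\|\le CR^2$. $\Box$

\step{5. End of the proof of Theorem 3.1(a).} Let $2\le R\le Q$ and $R'\le\underline p\le\overline p\le R$. Lemma 3.1 says that $\|Uf\|\le C\sqrt R\,\|\Pi f\|$. With Lemma 3.2 this gives
\begin{equation}
\|U:L_2(\Omega';Y)\to L_2(\Omega;Y)\|\le CR^{5/2}\qquad\mbox{for } Y=L_\vp . \tag{3.8}
\end{equation}
This bound passes to subspaces of $Y$. It passes to their quotients by lifting the finitely many values of $f$.

On the other hand, $U$ maps the $E$-valued function $\sum_j\eta_je_j$ to $\sum_{j\in A}\epsilon_je_j$. So for $Y=E$ its norm is at least $\Gamma$. Hence
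\begin{equation}
D_R^*(E)\ge c\,\Gamma R^{-5/2},\qquad 2\le R\le Q. \tag{3.9}
\end{equation}
This proves the second bound in (3.1). $\Box$

\step{6. Proof of Theorem 3.1(b).} Let $E\in\mathcal L(d;p,q)$ and
$$
\mathcal B=\big\{y\in\R^d:\ \big\|a|y|^s\big\|\le|a|_q\ \mbox{ for all } a\in\R^d\big\}.
$$
This is a compact neighbourhood of zero, and with $y$ it contains every $y'$ such that $|y'|\le|y|$. To see that it is convex, take nonnegative $y_1,y_2\in\mathcal B$. Put $y=(y_1+y_2)/2$ and $a_i=a(y_i/y)^{1/q}$, with $0/0=1$. Then
$|ay^s|^p=\frac12\sum_i|a_iy_i^s|^p$. By $p$-convexity,
$$
\|ay^s\|^p\le\tfrac12\big(|a_1|_q^p+|a_2|_q^p\big)\le|a|_q^p ,
$$
so $y\in\mathcal B$.

Every $x$ with positive coordinates and $\|x\|=1$ can be written as $x=ay^s$, with $|a|_q=1$ and $y\in\mathcal B$. For $q=\infty$ take $a=\one$. For $q<\infty$, the function $z\mapsto\|z^{1/q}\|^q$ is concave and 1-homogeneous. Its supergradient $b$ at $x^q$ satisfies $\|v\|^q\le\sum b_j|v_j|^q$ for all $v$, with equality at $x$. All $b_j$ are positive, and we take $a=b^{1/q}x$, $y^s=b^{-1/q}$.

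The John ellipsoid of $\mathcal B$ is invariant under changes of signs. So there is a positive vector $\lambda$ with
$$
\{y:|\lambda y|_2\le1\}\subset\mathcal B\subset\{y:|\lambda y|_2\le\sqrt d\}.
$$
Since $1/r=1/q+s/2$, the factorization and H\"older's inequality give $|\lambda^sx|_r\le d^{s/2}\|x\|$, first for positive $x$ and then for all $x$.

Conversely, let $z=\lambda^s|x|$ satisfy $|z|_r=1$. Then $|x|=ay^s$ with $a=z^{r/q}$ and $\lambda y=z^{r/2}$. Here $|a|_q=1$ and $y\in\mathcal B$, so $\|x\|\le1$. We have shown that
$$
\|x\|\le|\lambda^sx|_r\le d^{s/2}\|x\|. \qquad\Box
$$

\step{7. Proof of Theorem 3.2.} For each sufficiently large $d$, carry out steps 1--5 with
$$
p=2,\qquad Q=L=\log d,\qquad s=1/\log L,\qquad 1/q=1/2-s .
$$
Denote the resulting lattice, operator and ratio by $E_d$, $U_d$ and $\Gamma_d$. By (3.6),
$$
\Gamma_d\ge c\exp\Big(\frac{L}{2\log L}-7\Big)\to\infty .
$$
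Let $E$ be the $\ell_2$-sum of the $E_d$, and let $U$ be the direct sum of the $U_d$. After rescaling the coordinates, $U$ acts on $\ell_2$.

Fix $R\ge2$. For all but finitely many $d$ we have $R\le\log d$, so (3.7)--(3.9) apply. This proves (b). It also proves (c), because each of the remaining $U_d$ is a finite matrix, whose extensions are bounded uniformly over all Banach spaces.

The space $E$ is 2-convex. For any fixed $q>2$, all but finitely many $E_d$ are $q$-concave with constant one, so $E$ is $q$-concave.

It remains to prove that $E$ is UMD. Let $Z$ be $\R^d$ with the norm $\|z\|_Z=\max_{I\in\mathcal A}|z1_I|_2$. Here $\theta=2s$. We claim that $E_d$ is the Calder\'on product of $\ell_2^d$ and $Z$:
\begin{equation}
\|x\|_{E_d}=\inf\big\{|y|_2^{1-\theta}\|z\|_Z^\theta:\ |x|=y^{1-\theta}z^\theta,\ y,z\ge0\big\}. \tag{3.10}
\end{equation}
H\"older's inequality gives ``$\le$''. For the converse we may assume that $x$ is positive. Let $b$ attain the maximum in (2.4). Since $0<\theta<1$, all $b_j$ are positive. Put $y^2=x^2b^\theta$ and $z^2=x^2b^{\theta-1}$. The optimality of $b$ gives $\langle z^2,b'\rangle\le\langle z^2,b\rangle$ for all $b'\in\mathcal K$. So $\|z\|_Z=|y|_2=\|x\|_{E_d}$, which proves (3.10).

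By Calder\'on's theorem \cite{Cal}, (3.10) means that $E_d=[\ell_2^d,Z]_\theta$ isometrically after complexification. Let ${\rm umd}_t(Y)$ be the UMD constant of $Y$ in $L_t$. We use the following facts from \cite[Chapter 4]{HNVW}, for $t\ge2$:
$$
{\rm umd}_t(\ell_t(\ell_2))=t-1,\qquad {\rm umd}_2(Y)\le Ct\,{\rm umd}_t(Y),
$$
$$
{\rm umd}_2([Y_0,Y_1]_\theta)\le{\rm umd}_2(Y_0)^{1-\theta}\,{\rm umd}_2(Y_1)^\theta .
$$
The space $Z$ is $e$-isomorphic to a subspace of $\ell_t(\ell_2)$, where $t=\log|\mathcal A|\le CL^{14}$. Hence
$$
{\rm umd}_2(E_d)\le(CL^{28})^{2/\log L}\le C .
$$
The constant ${\rm umd}_2$ of an $\ell_2$-sum is the supremum of the constants of its summands. This proves (a). $\Box$

\section{Concluding remarks.}

\step{A. Sharpness.} The power $s/2$ in Theorem 3.1 is exact. We do not claim that the powers of $Q$ and $\log d$ in (3.1) are optimal, nor that the exponent $\kappa$ in Theorem 2.1 is.

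\step{B. More indices cannot replace a larger exponent.} For $p=1$ and $q=\infty$, the lattice of Section 3 has the norm $\max_{I\in\mathcal A}\sum_{j\in I}|x_j|$. It is $e$-isomorphic to a subspace of the two-index space $\ell_t(\ell_1)$, with $t\le CQ^4\log^{10}d$. With exponents at most $Q$ and any number of indices, its distortion is at least $c\sqrt d/(Q^{5/2}\log^5d)$. In particular, embedding all $d$-dimensional lattices with bounded distortion requires $Q\ge d^{1/5-o(1)}$.

\step{C. Interpolation.} The class of spaces $Y$ for which the operator of Theorem 3.2 is bounded on $\ell_2(Y)$ is stable under subspaces, quotients, ultrapowers and complex interpolation. So the UMD lattice $E$ cannot be obtained by finitely many such operations from mixed Lebesgue spaces with exponents in $(1,\infty)$.

\step{D. Tail probabilities.} Let $\Delta_n$ be the right side of (2.1). Under the assumptions of Theorem 2.1, a piecewise linear test function gives, for all $t$ and all $\varepsilon>0$,
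$$
\Prob(|G|_\vp>t+\varepsilon)-\Delta_n/\varepsilon\le\Prob(|S_n|_\vp>t)\le\Prob(|G|_\vp>t-\varepsilon)+\Delta_n/\varepsilon .
$$
This controls the error of Gaussian confidence balls in $L_\vp$ at a finite sample size, independently of the number of indices.

\end{document}
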